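\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.08in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sym}{\mathop{\mathbf{sym}}\nolimits}
\newcommand{\conv}{\mathop{\mathbf{conv}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dbm}{d_{\mathrm{BM}}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathbb{T}}}
\DeclareMathOperator{\tr}{tr}

\title{The Arithmetic of Tightness in Symmetry-dependent\\ Rounding of a Convex Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong and Freund proved that a convex body in $\R^n$ with symmetry $\alpha$ has an ellipsoidal rounding with factor $\sqrt{n/\alpha}$, and that this factor is tight when $\frac{n+1}{1+\alpha}$ is an integer. We determine how far it can be improved for almost every fixed $\alpha$. If $\alpha\in(0,1)$ is irrational and not a Liouville number, then as $n\to\infty$ the best factor valid for all bodies with symmetry $\alpha$ is
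\[
 \bigl(1-n^{-\Theta(n)}\bigr)\sqrt{\frac n\alpha}\,,
\]
with implied constants depending on $\alpha$.

We also show that the factor $\sqrt{n/\alpha}$ is tight in some dimension if and only if $\alpha$ is rational. For $\alpha=p/q$ bounded away from zero, it is tight in every dimension $n\ge C\log(2q)$, whereas the earlier examples require $n\ge q$. In dimension $n$ it is tight for only finitely many symmetry values, and their number is $n^{\Theta(n)}$. Our tight examples are polytopes with at most $3n$ vertices. All of these results also hold for the Banach--Mazur distance to the Euclidean ball.
\end{abstract}

\section{Introduction}

Let $S\subset\R^n$ be a convex body. A \emph{$\rho$-rounding} of $S$ consists of a point $z$ and an origin-centered ellipsoid $E$ with
\begin{equation}\label{eq:rounding}
 z+E\subseteq S\subseteq z+\rho E\,.
\end{equation}
We write $\rho(S)$ for the least such $\rho$. Allowing the two ellipsoids to have different centers gives the Banach--Mazur distance $\dbm(S)\le\rho(S)$ from $S$ to the Euclidean ball. The \emph{symmetry} $\sym(S)\in[\frac1n,1]$ is the largest $\alpha$ such that $-\alpha(S-x)\subseteq S-x$ for some $x\in S$. A point $x$ that achieves it is a \emph{Minkowski center}.

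The theorem of \citet{John} gives $\rho(S)\le n$ in general and $\rho(S)\le\sqrt n$ when $\sym(S)=1$. \citet{XF} settled a conjecture of \citet{BF} by proving the common generalization
\begin{equation}\label{eq:XF}
 \rho(S)\le\sqrt{\frac{n}{\sym(S)}}\,.
\end{equation}
The same bound for $\dbm(S)$ was obtained concurrently by \citet{BGG}. To measure how much \eqref{eq:XF} can be improved, define for $\alpha\in[\frac1n,1]$ the relative gap
\[
 \gamma_n(\alpha):=1-\frac{\sup\{\rho(S):\ S\subset\R^n,\ \sym(S)=\alpha\}}{\sqrt{n/\alpha}}\ \ge\ 0\,,
\]
and call $\alpha$ \emph{tight in dimension $n$} if $\gamma_n(\alpha)=0$.

Each of the two papers supplies a family of tight values. \citet[Theorem~5.1]{XF} cover the case in which $\frac{n+1}{1+\alpha}$ is an integer, and \citet[Theorem~1.3]{BGG} cover the case in which $\frac1\alpha$ is an integer dividing $n$. Together these give at most $2n$ values in dimension $n$, and a reduced fraction $p/q$ occurs only when $n\ge q$. For the remaining values, Xiong and Freund prove $\gamma_n(\alpha)\le1-\sqrt{2/3}$, and their inradius formula yields $\gamma_n(\alpha)=O(\frac1{\alpha n})$.

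It is natural to ask whether the divisibility conditions belong to the problem or only to these examples. Our main result shows that there is an arithmetic obstruction to tightness, but that it appears only at the scale $n^{-\Theta(n)}$.

\begin{theorem}\label{thm:main}
For every $\alpha_0\in(0,1]$ there are constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For all $\alpha\in[\alpha_0,1]$ and $n\ge C$ we have $\gamma_n(\alpha)\le n^{-cn}$. If $\alpha\in(0,1)$ is irrational and not a Liouville number, then there is a constant $C_\alpha$ with $\gamma_n(\alpha)\ge n^{-C_\alpha n}$ for all $n\ge\frac1\alpha$.
\item[(b)] A value $\alpha\in(0,1]$ is tight in some dimension if and only if it is rational. A reduced fraction $p/q\in[\alpha_0,1]$ is tight in every dimension $n\ge C\log(2q)$, and it is not tight in any dimension with $(n+2)^{(n+2)/2}<q$.
\item[(c)] The number of values that are tight in dimension $n$ is finite, and it is $n^{\Theta(n)}$ as $n\to\infty$.
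\end{enumerate}
The same statements hold if $\rho(S)$ is replaced by $\dbm(S)$ in the definition of $\gamma_n$.
\end{theorem}

The two-sided estimate in (a) applies to almost every $\alpha$ and to every algebraic irrational $\alpha$. Most of our work goes into the following existence theorem. It replaces $n+1$ in the integrality condition of Xiong and Freund by a superexponentially large integer.

\begin{theorem}\label{thm:examples}
For every $\alpha_0\in(0,1]$ there are $c_1>0$, $n_0$, and integers $P_n\ge n^{c_1n}$ for $n\ge n_0$, with the following property. Suppose that $n\ge n_0$, $\alpha\in[\alpha_0,1]$, and
\[
 \frac{qP_n}{1+\alpha}\in\Z\qquad\text{for some integer }1\le q\le\exp(c_1n)\,.
\]
Then there is a polytope $S\subset\R^n$ with at most $3n$ vertices such that $\sym(S)=\alpha$ and $\dbm(S)=\rho(S)=\sqrt{n/\alpha}$.
\end{theorem}

In the other direction, let $\Delta_n(\alpha)$ be the distance from $\alpha$ to the nearest fraction with denominator at most $(n+2)^{(n+2)/2}$.

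\begin{theorem}\label{thm:improved}
There is an absolute constant $c_0>0$ such that every convex body $S\subset\R^n$, $n\ge2$, with $\sym(S)=\alpha$ satisfies
\[
 \rho(S)\le\left(1-c_0\frac{\Delta_n(\alpha)^{18}}{n^{50}}\right)\sqrt{\frac n\alpha}\,.
\]
\end{theorem}

We have not optimized constants or exponents. The examples need $n$ to be large in terms of $\alpha_0$, so they do not address small dimensions or symmetry of order $\frac1n$. For an individual fraction $p/q\ge\alpha_0$, Theorem~\ref{thm:main}(b) determines the least tight dimension only up to a factor of order $\log\log q$.

In Section~\ref{sec:reduction} we reduce the construction of a tight polytope to that of a random $0/1$ vector with prescribed mean and covariance. In Section~\ref{sec:list} we design the covariance matrix, and in Section~\ref{sec:vector} we show that it is realized exactly, which proves Theorem~\ref{thm:examples}. In Section~\ref{sec:improved} we prove Theorem~\ref{thm:improved} by extracting from a nearly tight body a $0/1$ matrix game with value close to $\frac\alpha{1+\alpha}$. Section~\ref{sec:main} deduces Theorem~\ref{thm:main}.

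Several of our tools come from earlier work. Certificates of optimality for an ellipsoidal approximation go back to \citet{Ader} and were extended to nonsymmetric bodies by \citet{GK}. Section~\ref{sec:reduction} uses such a certificate, written in Gale dual form, and Section~\ref{sec:improved} uses an approximate concentric version. The use of Fourier analysis on a lattice to meet many equations exactly follows \citet{KLP}. That Hadamard matrices can produce numbers of size $n^{\Theta(n)}$ from bounded coefficients is an idea of \citet{Hastad} and \citet{AV}; see \citet{HIPT} for consequences for matrix games. Prescribing the correlations of random signs by applying a sine to a correlation matrix is the device of \citet{Krivine}.

\paragraph{Notation.}
We write $\lVert\cdot\rVert$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the corresponding inner products, and $B_2^n$ for the unit ball. The vector of ones is $\one$, and $e_1,e_2,\ldots$ are the standard unit vectors. The distance from $t\in\R$ to the nearest integer is $\tn t$. For a symmetry value $\alpha$ we always put
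\[
 \theta:=\frac{\alpha}{1+\alpha}\in(0,\tfrac12]\,,\qquad \sigma:=\sqrt{\theta(1-\theta)}\,.
\]

\section{Tight polytopes from random $0/1$ vectors}\label{sec:reduction}

In this section we give a sufficient condition for tightness. Let $m=n+1+k$. Consider a list of entries $(\delta_i,b_i)\in[0,1)\times\R^k$, $i=1,\ldots,m$, and put $w_i:=1-\delta_i$. We call the list \emph{balanced} if
\begin{equation}\label{eq:balanced}
 \lVert b_i\rVert^2=\delta_iw_i\ \text{ for all }i\,,\qquad \sum_i b_i=0\,,\qquad \sum_i\frac{b_ib_i^\top}{w_i}=I_k\,.
\end{equation}
With a balanced list we associate the $m\times m$ matrix
\begin{equation}\label{eq:G}
 G_{ij}:=\frac{n+1}{n}\left(\frac{1_{\{i=j\}}}{w_i}-\frac{\langle b_i,b_j\rangle}{w_iw_j}\right)-\frac1n\,.
\end{equation}

\begin{lemma}\label{lem:reduction}
For a balanced list, $G$ is positive semidefinite, has unit diagonal, and has range
\begin{equation}\label{eq:range}
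 \Bigl\{z\in\R^m:\ \sum_i w_iz_i=0,\ \sum_i z_ib_i=0\Bigr\}\,.
\end{equation}
If some random vector $f\in\{0,1\}^m$ has mean $\theta\one$ and covariance matrix $\sigma^2G$, then there is a polytope $S\subset\R^n$ with at most $2m$ vertices such that $\sym(S)=\alpha$ and $\dbm(S)=\rho(S)=\sqrt{n/\alpha}$.
\end{lemma}

\begin{proof}
The first condition in \eqref{eq:balanced} gives $G_{ii}=1$. Taking traces in the third gives $\sum_i\delta_i=k$, so $\sum_iw_i=n+1$. Hence the vector $(\sqrt{w_i/(n+1)})_i$ and the $k$ coordinate vectors of $(b_i/\sqrt{w_i})_i$ are orthonormal in $\R^m$. With $W:=\operatorname{Diag}(w)$, the matrix $\frac n{n+1}W^{1/2}GW^{1/2}$ is the orthogonal projection onto their orthogonal complement. Thus $G$ is positive semidefinite of rank $n$, with range \eqref{eq:range}.

Write $G=U^\top U$ with $U=[u_1,\ldots,u_m]\in\R^{n\times m}$, and put $\mu_i:=w_i/(n+1)$. We have $Uw=0$ because $Gw=0$. Also $\frac n{n+1}UWU^\top$ has the same nonzero eigenvalues as the projection above. Therefore
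\begin{equation}\label{eq:u}
 \lVert u_i\rVert=1\,,\qquad \sum_i\mu_iu_i=0\,,\qquad \sum_i\mu_iu_iu_i^\top=\tfrac1nI_n\,.
\end{equation}

Almost surely $f-\theta\one$ lies in the range of $G$. So $\theta\one-f=\sigma\sqrt n\,U^\top v$ for a unique random vector $v\in\R^n$, and $\E v=0$, $\E vv^\top=\frac1nI_n$. Average the identity $(f_i-\theta)^2=\sigma^2+(1-2\theta)(f_i-\theta)$ with the weights $\mu_i$. By \eqref{eq:u} this gives $\lVert v\rVert=1$. Since $f_i\in\{0,1\}$, we also have
\[
 \langle u_i,v\rangle\in\Bigl\{\sqrt{\tfrac\alpha n},\ -\tfrac1\alpha\sqrt{\tfrac\alpha n}\Bigr\}\,.
\]

Let $S:=\conv\{u_i,-\alpha u_i:\ i=1,\ldots,m\}$. This is a convex body with $-\alpha S\subseteq S$, and $\langle x,v\rangle\le\sqrt{\alpha/n}$ for all $x\in S$. Suppose that $z+MB_2^n\subseteq S\subseteq z'+\rho MB_2^n$ with $M\succ0$. Then
\[
 \frac{\tr M}{n}=\E\langle z+Mv,v\rangle\le\sqrt{\frac\alpha n}\,,\qquad
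 \frac{\tr M^{-1}}{n}=\sum_i\mu_i\langle u_i,M^{-1}(u_i-z')\rangle\le\rho\,.
\]
As $\tr M\cdot\tr M^{-1}\ge n^2$, we get $\rho\ge\sqrt{n/\alpha}$. Together with \eqref{eq:XF} this yields
\[
 \sqrt{n/\alpha}\le\dbm(S)\le\rho(S)\le\sqrt{n/\sym(S)}\le\sqrt{n/\alpha}\,,
\]
and equality holds throughout.
\end{proof}

\section{Construction of a balanced list}\label{sec:list}

In this section we construct the list used for Theorem~\ref{thm:examples}. By \eqref{eq:range}, every outcome of $f$ must satisfy $\sum_iw_if_i=\theta(n+1)$ and $\sum_if_ib_i=0$. The weights must therefore carry the denominator of $\theta$, and yet these equations must have many $0/1$ solutions. We handle an exponentially large part of the denominator with randomly chosen entries, whose subset sums equidistribute. The factor $P_n$ exceeds the number of subsets, and we handle it with an explicit construction based on Hadamard matrices.

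Put $\theta_0:=\frac{\alpha_0}{1+\alpha_0}$, so that $\frac{\theta_0}2\le\sigma^2\le\frac14$. We choose, in this order, a large integer $K$, a small $\eta>0$, a small $c_1>0$, and a large $n_0$. All four depend only on $\alpha_0$. Let $n,\alpha,q$ be as in Theorem~\ref{thm:examples}, with $P_n$ as defined below. Let $\Pi$ be the group of signed permutations of the coordinates of $\R^9$. Set
\begin{gather*}
 r:=K^2,\qquad \ell:=\lfloor(\eta n)^{1/3}\rfloor,\qquad D:=\ell^3,\qquad D':=2D-1,\qquad J:=\lfloor\eta^2n\rfloor,\\
 Q:=2|\Pi|\,q\,\lceil\exp(c_1n)\rceil,\qquad Q':=2D'Q\,.
\end{gather*}
Then $Q\ge\exp(c_1n)$ and $DQ+Q'\le\exp(3c_1n)$.

Let $h$ be the power of two in $[n^{2/3},2n^{2/3})$. By the prime number theorem there is a set $\mathcal P$ of $\lfloor J/h\rfloor$ primes in $(\frac h2,h)$. Define
\[
 A_p:=\frac{(rh)^p-1}{rh-1}\quad(p\in\mathcal P)\,,\qquad P_n:=\prod_{p\in\mathcal P}A_p\,.
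\]
The integers $A_p$ are pairwise coprime, because $\gcd(B^p-1,B^{p'}-1)=B-1$ for distinct primes $p,p'$. They satisfy $h^{h/2}\le A_p\le(rh)^h\le\sqrt Q$. Consequently $P_n\ge n^{\eta^2n/4}\ge n^{c_1n}$. Note that $P_n$ does not depend on $\alpha$ or $q$.

\subsection{Uncorrelated bounded variables satisfying a large congruence}

Put
\begin{equation}\label{eq:V0}
 V_0:=\sigma^2r\,\frac{(n+1)D}{nD'}\in\Bigl[\frac{\theta_0r}4,\frac r7\Bigr]\,.
\end{equation}

\begin{lemma}\label{lem:hadamard}
For each $p\in\mathcal P$ there are a vector $a_p\in\Z^{2h}$, an invertible matrix $M_p\in\Z^{2h\times2h}$ whose inverse has entries in $[-1,1]$, and a random vector $\beta\in\{0,\pm1\}^{2h}$, such that with $Y:=e_1+M_p^\top\beta$:
\begin{enumerate}
\item[(i)] always $\langle a_p,Y\rangle\equiv1\pmod{A_p}$ and $\lVert Y\rVert_\infty\le2K+1$;
\item[(ii)] $Y$ has mean $0$ and covariance matrix $V_0I_{2h}$;
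\item[(iii)] $\beta$ takes each of the values $0$, $\pm e_i$, and $e_i+e_j$ $(i\ne j)$ with probability at least $h^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the Sylvester--Hadamard matrix of order $h$. It is symmetric, has entries $\pm1$, and satisfies $H^2=hI_h$. Let $Z$ be the matrix of the map $(z_1,\ldots,z_h)\mapsto(z_2,\ldots,z_p,z_1,0,\ldots,0)$. The vector $z:=(1,rh,\ldots,(rh)^{p-1},0,\ldots,0)$ satisfies $Zz\equiv rhz\pmod{A_p}$. Put
\[
 \widehat H:=\begin{pmatrix}H&0\\0&H\end{pmatrix},\qquad
 \widehat Z:=\begin{pmatrix}0&I_h\\Z&0\end{pmatrix},\qquad
 M=M_p:=K\widehat H-\widehat Z,\qquad
 a_p:=\begin{pmatrix}z\\KHz\end{pmatrix}.
\]
Then $Ma_p=(0,\,rhz-Zz)\equiv0\pmod{A_p}$. So (i) holds whenever $\beta$ is integral and $\lVert\beta\rVert_1\le2$.

Let $\lVert\cdot\rVert_*$ denote the largest absolute row or column sum of a matrix. This norm is submultiplicative, and $\lVert\widehat H^{-1}\rVert_*=\lVert\widehat Z\rVert_*=1$. Hence
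\[
 M^{-1}=\tfrac1K\widehat H^{-1}\Phi\,,\qquad\text{where }\ \Phi:=(I-\tfrac1K\widehat Z\widehat H^{-1})^{-1}\ \text{ and }\ \lVert\Phi-I\rVert_*\le\tfrac1{K-1}\,.
\]
In particular, the entries of $M^{-1}$ lie in $[-1,1]$. Property (ii) says that $\E\beta=\bar\beta$ and $\E\beta\beta^\top=\Sigma$, where
\[
 \bar\beta:=-M^{-\top}e_1\,,\qquad
 \Sigma:=V_0M^{-\top}M^{-1}+\bar\beta\bar\beta^\top=\frac{V_0}{rh}\Phi^\top\Phi+\bar\beta\bar\beta^\top\,.
\]
We have $\lVert\bar\beta\rVert_\infty\le\frac2{Kh}$, and therefore
\[
 \Bigl\lVert\Sigma-\frac{V_0}{rh}I\Bigr\rVert_*\le\frac{3}{7Kh}+\frac8{K^2h}\le\frac1{Kh}\,.
\]

For $i<j$, give each of $\pm(e_i+e_j)$ the probability $\frac12\max\{\Sigma_{ij},0\}+h^{-3}$, and each of $\pm(e_i-e_j)$ the probability $\frac12\max\{-\Sigma_{ij},0\}+h^{-3}$. Give $\pm e_i$ the probability
\[
 \frac12\Bigl(\Sigma_{ii}-\sum_{j\ne i}\bigl(|\Sigma_{ij}|+4h^{-3}\bigr)\pm\bar\beta_i\Bigr)
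 \ \ge\ \frac1{2h}\Bigl(\frac{\theta_0}4-\frac3K-\frac8h\Bigr)\ \ge\ h^{-3}\,.
\]
These probabilities produce the moments $\bar\beta$ and $\Sigma$. Their sum is at most $\tr\Sigma\le\frac27+\frac2K\le\frac12$, and we assign the remaining probability to $0$.
\end{proof}

\subsection{Rational points on an ellipsoid}

Define the ellipsoidal surface
\[
 \mathcal E:=\{(\tau,x)\in\R\times\R^9:\ D'\lVert x\rVert^2=\tau(D-\tau)\}
\]
and the lattices
\[
 \Lambda:=\tfrac1Q\Z\times\tfrac1{Q'}\{X\in\Z^9:\ \one^\top X\text{ is even}\}\,,\qquad
 \Lambda_0:=D\Z\times\Z^9\subseteq\Lambda\,.
\]
The group $\Pi$ acts on the coordinate $x$ and preserves all three sets. The surface $\mathcal E$ contains the points $(\frac12,\pm\frac12e_j)$. Every character of the finite group $\Lambda/\Lambda_0$ has the form $\exp(2\pi\mathrm i\psi)$, with a phase
\begin{equation}\label{eq:phase}
 \psi(\tau,x)=\frac{\zeta\tau}D+\langle z,x\rangle\,,\qquad(\zeta,z)\in\Z\times\Z^9\,.
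\end{equation}
We call a character \emph{low} if it can be written in this form with $z=0$ and $|\zeta|<D$.

\begin{lemma}\label{lem:mixing}
There is a $\Pi$-invariant multiset $\mathcal M$ of $2J|\Pi|$ points of $\mathcal E\cap\Lambda$, whose first coordinates lie in $[\frac14,\frac34]$ and have average $\frac12$, such that the phase of every character that is not low satisfies
\[
 \sum_{y\in\mathcal M}\tn{\psi(y)}^2\ge\frac J{1600}\,.
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $N$ consecutive integers, with $N$ large, and let $\tn t\ge\frac1{4N}$. Then
\[
 |\E\exp(2\pi\mathrm itU)|=\frac{|\sin\pi Nt|}{N|\sin\pi t|}\le0.95\,.
\]
Indeed, the quotient is at most $\frac12$ if $\tn t\ge\frac1N$, and otherwise it is at most $\frac{\sin(\pi/4)}{\pi/4}+o(1)$. Since $1-\cos2\pi s\le2\pi^2\tn s^2$, it follows that $\E\tn{tU}^2\ge\frac1{400}$. By Hoeffding's inequality, a sum of $J$ independent copies of $\tn{tU}^2$ is below $\frac J{800}$ with probability at most $\exp(-J/20000)$.

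For small $c_1$, a union bound over at most $DQ+Q'$ values of $t$ now gives integers $T_s\in[\frac Q4,\frac{3Q}4)$ and $X_s\in[0,\frac{Q'}4)$, $s=1,\ldots,J$, such that for all integers $\zeta$ and $\nu$,
\begin{equation}\label{eq:samples}
 \sum_s\Bigl\lVert\frac{\zeta T_s}{DQ}\Bigr\rVert_{\mathbb T}^2\ge\frac J{800}\ \text{ if }D\le|\zeta|\le\frac{DQ}2\,,\qquad
 \sum_s\Bigl\lVert\frac{\nu X_s}{Q'}\Bigr\rVert_{\mathbb T}^2\ge\frac J{800}\ \text{ if }Q'\nmid\nu\,.
\end{equation}

For each $s$, take in turn $T=T_s$ and $T=Q-T_s$. The even integer $4D'T(DQ-T)$ is at least $Q'^2/8\ge X_s^2$. By Lagrange's four-square theorem it equals $\lVert X\rVert^2$ for some $X=(X_s,0,0,0,0,*,*,*,*)\in\Z^9$. Then $(T/Q,X/Q')\in\mathcal E\cap\Lambda$. Let $\mathcal M$ consist of the images of these $2J$ points under all elements of $\Pi$.

Consider a phase \eqref{eq:phase}. Suppose first that some $\nu=z_j\pm z_{j'}$ with $j\ne j'$ is not divisible by $Q'$. For each $s$, two of the images differ by $(0,X_s(e_j\pm e_{j'})/Q')$. Together they contribute at least $\frac12\tn{\nu X_s/Q'}^2$, and the second bound in \eqref{eq:samples} applies. Otherwise $\langle z,x\rangle\in\Z$ on $\Lambda$, because the vectors $e_j\pm e_{j'}$ generate all integer vectors with even sum. We may then take $z=0$ and $|\zeta|\le DQ/2$, and the first bound applies unless the character is low.
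\end{proof}

The next lemma provides points that nearly coincide as real vectors but have prescribed residues modulo $\Lambda$.

\begin{lemma}\label{lem:near}
For each $p\in\mathcal P$ there is $\omega_p\in\Z^9$ with the following property. For every integer $u$ with $|u|\le A_p$ there is a point $y_p(u)\in\mathcal E$ with first coordinate $\frac12+\frac u{A_pQ}$ such that
\[
 y_p(u)-\frac u{A_pQ}\Bigl(1,\frac{\omega_p}{D'}\Bigr)\in\Lambda\,,\qquad
 \bigl\lVert y_p(u)-(\tfrac12,\tfrac12e_1)\bigr\rVert=O(Q^{-1/2})\,.
\]
\end{lemma}

\begin{proof}
Write $A=A_p$. Choose $\omega'\in\Z^4$ with $\lVert\omega'\rVert^2=D'(A^2-1)$, and let $\omega_p:=(0,\omega',0)\in\Z\times\Z^4\times\Z^4$. Put $T:=AQ/2+u$ and $U:=T-DAQ/2$. Since $Q$ is even,
\[
 U\equiv u\pmod A\,,\qquad T(DAQ-T)=(DAQ/2)^2-U^2\equiv-U^2\pmod{A^2}\,.
\]
Take $X'\in\{0,\ldots,A^2-1\}^4$ congruent to $U\omega'$ modulo $A^2$. The integer $D'T(DAQ-T)-\lVert X'\rVert^2$ is divisible by $A^2$, and it is positive because $Q\ge A^2$. Subtracting the largest possible square from its quotient by $A^2$ and applying the four-square theorem, we can write it as $A^2(s^2+\lVert X''\rVert^2)$, where $s\ge0$ is an integer, $X''\in\Z^4$, and $\lVert X''\rVert^2\le2s$. Then
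\[
 y_p(u)=(\tau,x):=\Bigl(\frac T{AQ},\ \frac{(As,X',AX'')}{D'AQ}\Bigr)\in\mathcal E\,.
\]
The first assertion holds because $(As,X',AX'')\equiv u\omega_p\pmod A$ and $\frac1Q\Z\times\frac1{D'Q}\Z^9\subseteq\Lambda$. For the second, $|\tau-\frac12|\le\frac1Q$ gives $\lVert x\rVert^2=\frac14+O(\frac1Q)$, and so $s\le D'Q$. The last eight coordinates of $x$ are therefore $O(Q^{-1/2})$, and the first is $\frac12+O(\frac1Q)$.
\end{proof}

\subsection{The list}

By hypothesis $\theta qP_n$ is an integer. Since the $A_p$ are pairwise coprime, partial fractions give integers $t_p$ such that
\begin{equation}\label{eq:crt}
 \frac{QD\theta(n+1)}{2|\Pi|}+\sum_{p\in\mathcal P}\frac{t_p}{A_p}\in\Z\,.
\end{equation}
Let $u_{p,i}\in\{0,\ldots,A_p-1\}$ be the residue of the $i$th coordinate of $t_pa_p$.

Put $k:=9+\ell+\ell^2$, and identify $\R^9$ with the first nine coordinates of $\R^k$. A point $(\tau,x)\in\mathcal E$ with $\tau<D$ defines the entry
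\[
 (\delta,b)=\Bigl(\frac\tau D,\ \frac{\sqrt{D'}}D\,x\Bigr)\,,
\]
which satisfies $\lVert b\rVert^2=\delta(1-\delta)$. The list is divided into \emph{classes}, each consisting of copies of one entry. Most classes are grouped into ordered \emph{pairs} of classes of equal size. There are five types.

\begin{itemize}
\item \emph{Mixing classes.} There is one class of size $r$ for each point of $\mathcal M$.
\item \emph{Hadamard pairs.} For each $(p,\pi)\in\mathcal P\times\Pi$ there is a \emph{cell} of $2h$ pairs. The classes of its $i$th pair have size $r$ and correspond to the points $\pi y_p(u_{p,i})$ and $\pi y_p(-u_{p,i})$.
\end{itemize}
These two types account for $m':=r|\Pi|(2J+4h|\mathcal P|)$ entries. This number is divisible by $18$, and
\begin{equation}\label{eq:small}
 \frac{m'}D\le7r|\Pi|\eta\,,\qquad \frac Dn\le\eta\,.
\end{equation}
The choice of $\eta$ makes both ratios as small as we wish.
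\begin{itemize}
\item \emph{Axis pairs.} For $j=1,\ldots,9$ there is a pair of classes of size $D-m'/18$, corresponding to the points $(\frac12,\pm\frac12e_j)$.
\item \emph{Coarse pairs.} For each $g\in\{\ell,\ell^2\}$ there are $D/g$ pairs of classes of size $g$. Each pair has its own index $j\in\{10,\ldots,k\}$, and its entries are $(\delta,\pm\sqrt{\delta(1-\delta)}\,e_j)$ with $\delta=\frac1{2g}$.
\item \emph{The zero class.} The preceding types have $22D$ entries in total. The remaining $g_0:=n+1+k-22D$ entries equal $(0,0)$.
\end{itemize}

We check \eqref{eq:balanced}. A coarse pair contributes $0$ to $\sum_ib_i$ and $e_je_j^\top$ to $\sum_ib_ib_i^\top/w_i$. The first three types form a $\Pi$-invariant multiset of $18D$ entries in which $\delta$ has average $\frac1{2D}$. Their vectors $b_i$ therefore sum to zero, and their contribution to $\sum_ib_ib_i^\top/w_i$ is a multiple of $I_9$ with trace $\sum_i\delta_i=9$. Hence the list is balanced.

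\section{Realizing the covariance matrix exactly}\label{sec:vector}

In this section we prove the following lemma. Since $2(n+1+k)\le3n$, Theorem~\ref{thm:examples} follows from it and Lemma~\ref{lem:reduction}.

\begin{lemma}\label{lem:vector}
For the list of Section~\ref{sec:list} there is a random vector $f\in\{0,1\}^m$ with mean $\theta\one$ and covariance matrix $\sigma^2G$.
\end{lemma}

It will be enough to specify how many ones fall in each class. We first obtain almost the right moments without regard to integrality, then condition on integrality, and finally remove the error by convexity. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every fixed $a$, uniformly in $\alpha$ and $q$.

\subsection{Free variables}

For a class $\kappa$, write $g_\kappa$ for its size and $(\delta_\kappa,b_\kappa)$ for its entry, and put $w_\kappa:=1-\delta_\kappa$. Let $\mathcal K$ be the set of mixing and Hadamard classes. For $\kappa\in\mathcal K$, let $y_\kappa=(\tau_\kappa,x_\kappa)$ be the corresponding point of $\mathcal E$.

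Given a vector in $\R^m$, let $N_\kappa$ be the sum of its coordinates in class $\kappa$. Write the two sums of a pair as $L+Y$ and $L-Y$, and call $L$ the \emph{level} of the pair. The level of a mixing class is $L:=N_\kappa$. The \emph{size} of a level is the size of its class, or of either class in its pair. Collect the variables $Y$ of a cell $(p,\pi)$ into a vector, and write that vector as $e_1+M_p^\top\beta$. The vector $\xi$ of \emph{free variables} consists of all levels and the vectors $\beta$ of all cells. It has at most $n$ coordinates.

If the given vector lies in $\theta\one+\operatorname{range}G$, then \eqref{eq:range} determines the other variables:
\begin{equation}\label{eq:solve}
\begin{aligned}
 Y&=0&&\text{for each coarse pair},\\
 (Y_1,\ldots,Y_9)&=-\sum_{\kappa\in\mathcal K}N_\kappa x_\kappa&&\text{for the axis pairs},\\
 N_0&=\theta(n+1)-\sum_{\kappa\ne0}w_\kappa N_\kappa&&\text{for the zero class}.
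\end{aligned}
\end{equation}
These formulas define every class sum as an affine function $N_\kappa(\xi)$. Define also
\begin{equation}\label{eq:Psi}
 \Psi(\xi):=\bigl(D\theta(n+1),0\bigr)+\sum_{\text{coarse}}L\cdot\Bigl(\frac Dg,0\Bigr)+\sum_{\text{axis}}L\cdot(1,0)+\sum_{\kappa\in\mathcal K}N_\kappa y_\kappa\ \in\R\times\R^9\,,
\end{equation}
where $g$ is the size of the level $L$. The first coordinate of $\Psi$ equals $D(\theta(n+1)+\sum_\kappa\delta_\kappa N_\kappa)$. So \eqref{eq:solve} shows that
\begin{equation}\label{eq:integral}
 \xi\text{ integral and }\Psi(\xi)\in\Lambda_0\quad\Longrightarrow\quad N_\kappa(\xi)\in\Z\text{ for every }\kappa\,.
\end{equation}

Let $\tilde f$ be a Gaussian vector with mean $\theta\one$ and covariance matrix $\sigma^2G$, and let $\tilde\xi$ be its vector of free variables. The first two moments of $\tilde\xi$ are the ones we must match.

\subsection{A distribution with almost the right moments}

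\begin{lemma}\label{lem:base}
There are an integral random vector $\xi$ and a random vector of signs $\epsilon$ such that:
\begin{enumerate}
\item[(i)] the moments of $\xi$ and $\tilde\xi$ of order at most two differ negligibly;
\item[(ii)] always $\Psi(\xi)\in\Lambda$, and $0\le N_\kappa(\xi)\le g_\kappa$ for every class $\kappa$;
\item[(iii)] given $\epsilon$, the levels and the vectors $\beta$ are mutually independent, and each level $L$ of size $g$ satisfies $|\E[\exp(2\pi\mathrm itL)\mid\epsilon]|\le\exp(-\frac13\theta_0g\tn t^2)$ for all $t\in\R$;
\item[(iv)] every polynomial $\varphi$ of degree at most two whose largest coefficient in absolute value is $\pm1$ satisfies $\E|\varphi(\xi)|\ge n^{-O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with the target moments. By \eqref{eq:G}, the class sums of $\tilde f$ have means $\theta g_\kappa$ and covariances
\begin{equation}\label{eq:cov}
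 \sigma^2\left[\frac{n+1}n\left(\frac{g_\kappa1_{\{\kappa=\lambda\}}}{w_\kappa}-g_\kappa g_\lambda\Bigl\langle\frac{b_\kappa}{w_\kappa},\frac{b_\lambda}{w_\lambda}\Bigr\rangle\right)-\frac{g_\kappa g_\lambda}n\right].
\end{equation}
In the level of a coarse or axis pair the terms containing $b$ cancel. For $\kappa\in\mathcal K$ we have $\lVert b_\kappa/w_\kappa\rVert^2\le\frac1D$. Thus a level of size $g$ has mean $\theta g$ and a variance $V$ with
\begin{equation}\label{eq:V}
 100\le\tfrac13\sigma^2g\le V\le\tfrac98\sigma^2g\,.
\end{equation}
The correlation of two distinct levels of sizes $g,g'$ is at most $3\sqrt{gg'}(\frac1n+\frac2D)$ in absolute value, and the term $\frac2D$ is needed only if both levels come from $\mathcal K$. Let $\Gamma$ be the matrix of these correlations, with zero diagonal. By \eqref{eq:small},
\begin{equation}\label{eq:Gamma}
 \lVert\Gamma\rVert\le3\Bigl(\frac{22D}n+\frac{2m'}D\Bigr)\le\frac13\,.
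\end{equation}
By Lemma~\ref{lem:near}, the two entries of a Hadamard pair differ negligibly, and their values of $w$ are negligibly far from $\frac{D'}{2D}$. Hence \eqref{eq:cov} shows that, up to negligible errors, the variables $Y$ of the Hadamard pairs have variance $V_0$ and are uncorrelated with each other and with all levels. Their means are zero.

We now define $\xi$. The matrix with unit diagonal and off-diagonal entries $\sin(\frac{2\pi}3\Gamma_{LL'})$ is positive definite by \eqref{eq:Gamma}. Let $\epsilon=(\epsilon_L)$ be the signs of a centered Gaussian vector with this covariance matrix. The arcsine formula for Gaussian signs gives $\E\epsilon_L\epsilon_{L'}=\frac43\Gamma_{LL'}$ for $L\ne L'$. Given $\epsilon$, choose the levels independently, each with mean $\theta g+\frac12\epsilon_L\sqrt{3V}$ and variance $V/4$, in the following way.

Let $L=B+U$, where $B$ is binomial with parameters $s:=\lfloor V\rfloor-4$ and $\frac12$, and $U$ is an independent integer variable. The variable $U$ must have a prescribed mean $\mu$ and the variance $(V-s)/4\in[1,\frac54)$. The law with mean $\mu$ on $\{\lfloor\mu\rfloor,\lfloor\mu\rfloor+1\}$ has variance at most $\frac14$. The law with mean $\mu$ on $\{\lfloor\mu\rfloor-1,\lfloor\mu\rfloor+2\}$ has variance at least $2$. We let $U$ follow the appropriate mixture of the two.

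The levels now have exactly their target means and covariances. Independently of them and of $\epsilon$, and independently for each cell, choose $\beta$ as in Lemma~\ref{lem:hadamard}. This gives (i). Property (iii) follows from $|\cos\pi t|^s\le\exp(-\frac{\pi^2}2s\tn t^2)$ and $s\ge V/2\ge\theta_0g/12$.

For (ii), note that \eqref{eq:V} gives
\[
 |L-\theta g|\le\sqrt V+\tfrac12V+2\le\tfrac23V\le\tfrac34\theta g\,.
\]
For a Hadamard pair, $|Y|\le2K+1\le\theta r/4$. For an axis pair, \eqref{eq:solve} and $\lVert x_\kappa\rVert\le1$ then give $|Y|\le m'\le\theta g/4$. For the zero class,
\[
 |N_0-\theta g_0|=\Bigl|\sum_{\kappa\ne0}w_\kappa(N_\kappa-\theta g_\kappa)\Bigr|\le22D\le\theta g_0\,.
\]
So every class satisfies $0\le N_\kappa\le2\theta g_\kappa\le g_\kappa$.

Next we show that $\Psi(\xi)\in\Lambda$. The coefficient of every level in \eqref{eq:Psi} belongs to $\Lambda$. For a Hadamard pair this holds because $y_p(u)+y_p(-u)\in\Lambda$. By Lemmas~\ref{lem:near} and~\ref{lem:hadamard}(i), the variables $Y$ of the cell $(p,\pi)$ contribute, modulo $\Lambda$,
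\[
 \frac{2\sum_iu_{p,i}Y_i}{A_pQ}\Bigl(1,\frac{\pi\omega_p}{D'}\Bigr)\equiv\frac{2t_p}{A_pQ}\Bigl(1,\frac{\pi\omega_p}{D'}\Bigr)\,.
\]
Since $\sum_\pi\pi\omega_p=0$, the vector $\Psi(\xi)$ is congruent to
\[
 \Bigl(D\theta(n+1)+\sum_p\frac{2|\Pi|t_p}{A_pQ},\ 0\Bigr)\,,
\]
which belongs to $\Lambda$ by \eqref{eq:crt}.

For (iv), condition on $\epsilon$, and regard each level and each vector $\beta$ as a block. The blocks are independent. Each has a value $z$ such that $z$, $z\pm e_i$, and $z+e_i+e_j$ $(i\ne j)$ all have probability at least $n^{-3}$. For a cell this is Lemma~\ref{lem:hadamard}(iii). For a level, combine the most likely value of $U$ with three central values of $B$. Consequently, fixing one or two blocks at such values multiplies $\E|\varphi|$ by at most $n^6$. Every quadratic coefficient of $\varphi$ is a second difference over these values, or half of one, so its absolute value is at most $4n^6\E|\varphi|$. All coordinates of $\xi$ are bounded by $n$. First differences therefore bound the linear coefficients by $n^{O(1)}\E|\varphi|$, and the same bound follows for the constant term. This proves (iv) for every value of $\epsilon$.
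\end{proof}

\subsection{Conditioning on integrality}

\begin{lemma}\label{lem:fourier}
The event $\Psi(\xi)\in\Lambda_0$ has positive probability. If $\xi^*$ has the law of $\xi$ conditioned on this event, then the moments of $\xi^*$ and $\xi$ of order at most four differ negligibly.
\end{lemma}

\begin{proof}
Let $\varphi$ be a monomial of degree at most four, so that $|\varphi(\xi)|\le n^4$. Because $\Psi(\xi)\in\Lambda$, orthogonality of the characters $\chi$ of $\Lambda/\Lambda_0$ gives
\begin{equation}\label{eq:inversion}
 |\Lambda/\Lambda_0|\cdot\E\bigl[\varphi(\xi)1_{\{\Psi(\xi)\in\Lambda_0\}}\bigr]=\E\varphi(\xi)+\sum_{\chi\ne1}\E\bigl[\varphi(\xi)\chi(\Psi(\xi))\bigr]\,.
\end{equation}
To bound a term of the sum, condition on $\epsilon$, on all vectors $\beta$, and on the at most four levels that occur in $\varphi$. If $\psi$ is the phase of $\chi$, then Lemma~\ref{lem:base}(iii) bounds the term in absolute value by
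\begin{equation}\label{eq:term}
 n^4\exp\Bigl(-\frac{\theta_0}3\sum_Lg_L\tn{\psi(y_L)}^2\Bigr)\,.
\end{equation}
Here $L$ runs over the remaining levels, $g_L$ is the size of $L$, and $y_L$ is its coefficient in $\Psi$.

If $\chi$ is not low, then by Lemma~\ref{lem:mixing} the mixing classes contribute at least $\frac J{1600}-1$ to the sum in \eqref{eq:term}. There are at most $DQQ'^9\le\exp(30c_1n)$ characters. For small $c_1$ these terms have a negligible total.

Suppose that $\chi\ne1$ is low, so that $z=0$ and $0<|\zeta|<D$. Let $g$ be the first of $\ell,\ell^2,\ell^3$ that does not divide $\zeta$. Then $\tn{\zeta/g}\ge\frac1\ell$. The levels with coefficient $(D/g,0)$ have phase $\zeta/g$. They include the coarse levels of size $g$ if $g<D$, and the nine axis levels if $g=D$. After any four are removed, their sizes still add up to at least $D/2$. The sum in \eqref{eq:term} is thus at least $\frac D{2\ell^2}=\frac\ell2$. There are fewer than $2D$ low characters, so their total is also negligible.

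The lemma follows on dividing \eqref{eq:inversion} by the same identity for $\varphi=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:vector}}

\begin{proof}
Let $\Omega$ be the support of $\xi^*$, which is finite. We claim that some distribution on $\Omega$ has exactly the same first and second moments as $\tilde\xi$.

If not, a separating hyperplane in the space of moments gives a polynomial $\varphi$ of degree at most two with $\varphi\ge0$ on $\Omega$ and $\E\varphi(\tilde\xi)<0$. Normalize $\varphi$ as in Lemma~\ref{lem:base}(iv). By Lemmas~\ref{lem:base}(i) and~\ref{lem:fourier}, the nonnegative number $\E\varphi(\xi^*)$ is negligible. On $\Omega$ we have $0\le\varphi\le n^{O(1)}$, so $\E\varphi(\xi^*)^2$ is negligible. By Lemma~\ref{lem:fourier} again, $\E\varphi(\xi)^2$ is negligible. For large $n$ this contradicts Lemma~\ref{lem:base}(iv), and the claim follows.

Draw $\hat\xi$ from such a distribution. By \eqref{eq:integral} and Lemma~\ref{lem:base}(ii), each $N_\kappa(\hat\xi)$ is an integer between $0$ and $g_\kappa$. Independently in each class $\kappa$, choose a uniformly random subset of this cardinality, and let $f$ be the indicator vector of the union.

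The functions $N_\kappa$ are affine, so the class sums of $f$ and $\tilde f$ have the same first and second moments. The laws of both vectors are invariant under permutations within classes. Hence $\E f_i=\theta$, and $\E f_if_j=\E\tilde f_i\tilde f_j$ whenever $i$ and $j$ lie in different classes. Also $\E f_i^2=\theta=\theta^2+\sigma^2=\E\tilde f_i^2$. Finally, for distinct $i,j$ in one class $\kappa$, both $\E f_if_j$ and $\E\tilde f_i\tilde f_j$ equal $(\E N_\kappa^2-\theta g_\kappa)/(g_\kappa(g_\kappa-1))$. Thus $f$ has mean $\theta\one$ and covariance matrix $\sigma^2G$.
\end{proof}

\section{Improved rounding away from rational symmetry values}\label{sec:improved}

In this section we prove Theorem~\ref{thm:improved}. We use the following refinement of \eqref{eq:XF}, which comes from the center-regularized covering ellipsoid of \citet[Lemma~2.1]{XF}. If a polytope $S$ has symmetry $\alpha<1$ and a Minkowski center at the origin, then there are an origin-centered ellipsoid $E$, with norm $\lVert\cdot\rVert_E$, and a point $z_0$ such that
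\begin{equation}\label{eq:refined}
 \sqrt{\frac\alpha n}\,E\subseteq S-z_0\subseteq\sqrt{1-\frac{1+\alpha}{1-\alpha}\lVert z_0\rVert_E^2}\;E\,.
\end{equation}
All implied constants in this section are absolute.

\begin{lemma}\label{lem:stability}
Let $n\ge2$, and let $S\subset\R^n$ be a full-dimensional polytope with $\sym(S)=\alpha$. If $\varepsilon>0$ and $\rho(S)\ge(1-\varepsilon)\sqrt{n/\alpha}$, then $\Delta_n(\alpha)^{18}=O(n^{50}\varepsilon)$.
\end{lemma}

\begin{proof}
Put $\Delta:=\Delta_n(\alpha)$ and $t:=n^{1/2}\varepsilon^{1/4}$. The conclusion is equivalent to
\begin{equation}\label{eq:goal}
 \Delta^{3/2}=O(n^4t^{1/3})\,.
\end{equation}
We may assume that $\Delta>0$ and that $n^3t^{1/3}$ is less than a small absolute constant. Note that $1-\alpha\ge\Delta$.

\emph{Step 1: a nearly optimal rounding at a Minkowski center.}
Translate a Minkowski center to the origin. The hypothesis and \eqref{eq:refined} give $\lVert z_0\rVert_E^2\le2\varepsilon$. Apply a linear map that sends $\sqrt{\alpha/n}\,E$ to $B_2^n$. Since $\sqrt{n/\alpha}\le n$, we then have $\lVert z_0\rVert\le\sqrt2\,t^2$. After a further scaling by $(1-\lVert z_0\rVert)^{-1}$,
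\[
 B_2^n\subseteq S\subseteq RB_2^n\,,\qquad \sqrt{n/\alpha}\le R\le2n\,,\qquad\rho(S)\ge(1-O(t^2))R\,.
\]

\emph{Step 2: approximate optimality conditions.}
Let $H$ be a symmetric matrix and $z$ a vector with $\lVert H\rVert,\lVert z\rVert\le t$. Let $S^\circ$ be the polar of $S$. The polar of $(I+H)(S-z)$ consists of the vectors $(I+H)^{-1}y/(1-\langle z,y\rangle)$ with $y\in S^\circ$. For $u\in R^{-1}S$ and $y\in S^\circ$, both of norm at most $1$,
\begin{align*}
 \lVert(I+H)(u-z/R)\rVert^2&=\lVert u\rVert^2+2u^\top Hu-2\langle z,u\rangle/R+O(t^2)\,,\\
 \frac{\lVert(I+H)^{-1}y\rVert^2}{(1-\langle z,y\rangle)^2}&\le1-2y^\top Hy+2\langle z,y\rangle+O(t^2)\,.
\end{align*}
The maxima of the two left-hand sides have product at least $\rho(S)^2/R^2$, so their sum is at least $2-O(t^2)$. For an absolute constant $C_1$, the maximizers therefore satisfy
\begin{equation}\label{eq:descent}
 \lVert u\rVert^2\ge1-C_1t\,,\qquad\langle H,uu^\top-yy^\top\rangle+\langle z,y-u/R\rangle\ge-C_1t^2\,.
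\end{equation}

Consider the convex hull of all points $(uu^\top-yy^\top,\ y-u/R)$ with $u\in R^{-1}S$, $\lVert u\rVert^2\ge1-C_1t$, and $y\in S^\circ$. Its point $w$ of least norm satisfies $\lVert w\rVert\le C_1t$, since otherwise $(H,z)=-tw/\lVert w\rVert$ would contradict \eqref{eq:descent}. By Carath\'eodory's theorem, $w$ is a convex combination of at most $\binom{n+2}2\le n^3$ such points. Taking the two marginals, we obtain independent random vectors $u,y$, each with at most $n^3$ values, such that
\begin{equation}\label{eq:ader}
 \lVert u\rVert^2\ge1-O(t)\,,\qquad\lVert\E uu^\top-\E yy^\top\rVert=O(t)\,,\qquad\lVert\E y-\E u/R\rVert=O(t)\,.
\end{equation}

\emph{Step 3: the inner products are nearly two-valued.}
Let $T:=R\langle u,y\rangle$. Since $-\alpha S\subseteq S$, we have $-\frac1\alpha\le T\le1$. From \eqref{eq:ader},
\[
 \E T=\lVert\E u\rVert^2+O(nt)\,,\qquad
 \alpha\E T^2\ge n\langle\E uu^\top,\E yy^\top\rangle\ge(\tr\E uu^\top)^2-O(nt)\ge1-O(nt)\,.
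\]
Expanding the product $(1-T)(1+\alpha T)$ now gives
\begin{equation}\label{eq:twovalued}
 \E\bigl[(1-T)(1+\alpha T)\bigr]+(1-\alpha)\lVert\E u\rVert^2=O(nt)\,.
\end{equation}
Both terms are nonnegative. In particular, $\E u$ and $\E y$ have norm $O(\sqrt{nt/\Delta})$.

Discard the values of $u$ and of $y$ that have probability less than $t^{1/3}$. This removes probability at most $n^3t^{1/3}\le\frac12$ from each, so the conditional means $\hat u,\hat y$ have norm $O(n^3t^{1/3}/\sqrt\Delta)$. By \eqref{eq:twovalued}, every remaining pair of values satisfies $(1-T)(1+\alpha T)=O(nt^{1/3})$.

\emph{Step 4: a matrix game.}
By Carath\'eodory's theorem, write $\hat u=\sum_{i=1}^{n+1}\mu_iu_i$ and $\hat y=\sum_{j=1}^{n+1}\nu_jy_j$ as convex combinations of remaining values. Put $T_{ij}:=R\langle u_i,y_j\rangle$ and $Z_{ij}:=\theta(1-T_{ij})\in[0,1]$. Then
\[
 Z_{ij}(1-Z_{ij})=\sigma^2(1-T_{ij})(1+\alpha T_{ij})=O(nt^{1/3})\,.
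\]
So $Z$ is entrywise within $O(nt^{1/3})$ of a $0/1$ matrix $A$. All coordinates of $A^\top\mu$ and of $A\nu$ equal $\theta+O(n^4t^{1/3}/\sqrt\Delta)$. Hence the same is true of the value
\[
 \vartheta:=\max\{v:\ A^\top x\ge v\one,\ x\ge0,\ \one^\top x=1\}\,,
\]
which lies between $\min_j(A^\top\mu)_j$ and $\max_i(A\nu)_i$.

This linear program has $n+2$ variables and data in $\{0,\pm1\}$, and its optimum is attained at a vertex. By Cramer's rule and Hadamard's inequality, $\vartheta$ is a fraction with denominator at most $(n+2)^{(n+2)/2}$. With $\vartheta':=\min\{\vartheta,\frac12\}$, the fraction $\frac{\vartheta'}{1-\vartheta'}$ obeys the same bound. Since $\alpha=\frac\theta{1-\theta}$,
\[
 \Delta\le\Bigl|\alpha-\frac{\vartheta'}{1-\vartheta'}\Bigr|\le4|\theta-\vartheta|=O\bigl(n^4t^{1/3}/\sqrt\Delta\bigr)\,,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:improved}]
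For polytopes the theorem follows from Lemma~\ref{lem:stability}. For a general body $S$, take polytopes $S_j\to S$ in the Hausdorff metric. Then $\sym(S_j)\to\sym(S)$, and a subsequence of optimal roundings of the $S_j$ converges to a rounding of $S$. Since $\Delta_n$ is continuous, the inequality passes to the limit.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}
Our lower bounds are proved for $\dbm$ and our upper bounds for $\rho$. Since $\dbm\le\rho$, the argument covers both versions of the theorem.

(a) Apply Theorem~\ref{thm:examples} with $\alpha_0/2$ in place of $\alpha_0$ and with $q=1$. Given $\alpha\in[\alpha_0,1]$, round $\theta$ down to a multiple of $1/P_n$. For large $n$ this yields $\alpha'\in[\alpha-4/P_n,\alpha]$ and a polytope $S'$ with $\sym(S')=\alpha'$ and $\dbm(S')=\sqrt{n/\alpha'}$. Place a Minkowski center of $S'$ at the origin. Following \citet{BK}, consider
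\[
 S_\tau:=\conv\bigl(S'\cup(-\tau S')\bigr)\,,\qquad\tau\in[\alpha',\alpha]\,.
\]
We have $S_{\alpha'}=S'$ and $\sym(S_\alpha)\ge\alpha$, so by continuity some $S_\tau$ has symmetry exactly $\alpha$. Since $S'\subseteq S_\tau\subseteq\frac\alpha{\alpha'}S'$,
\[
 \dbm(S_\tau)\ge\frac{\alpha'}\alpha\sqrt{\frac n{\alpha'}}\ge\Bigl(1-\frac4{\alpha_0P_n}\Bigr)\sqrt{\frac n\alpha}\,.
\]
As $P_n\ge n^{c_1n}$, the upper bound on $\gamma_n(\alpha)$ follows.

If $\alpha$ is irrational and not a Liouville number, then there is $a>0$ such that $|\alpha-p/q|\ge(2q)^{-a}$ for all fractions $p/q$. Hence $\Delta_n(\alpha)\ge n^{-O(an)}$, and Theorem~\ref{thm:improved} gives the lower bound.

(b) By Theorem~\ref{thm:improved}, a value that is tight in dimension $n\ge2$ has $\Delta_n(\alpha)=0$. It is therefore a fraction with denominator at most $(n+2)^{(n+2)/2}$. In dimension $1$ the only symmetry value is $1$. Conversely, if $\alpha=p/q\ge\alpha_0$, then $\frac{p+q}{1+\alpha}=q$ is an integer. So Theorem~\ref{thm:examples} applies with the multiplier $p+q\le2q$ as soon as $n\ge\max\{n_0,\ c_1^{-1}\log(2q)\}$. Since $\alpha_0$ is arbitrary, every rational value is tight in some dimension.

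(c) By the proof of (b), at most $(n+2)^{n+2}$ values are tight in dimension $n$. For large $n$, Theorem~\ref{thm:examples} with $\alpha_0=\frac12$ and $q=1$ gives one tight value for each multiple $\theta$ of $1/P_n$ in $[\frac13,\frac12]$. There are at least $P_n/6-1=n^{\Omega(n)}$ of these.
\end{proof}

\end{document}
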